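# SHARP ERROR BOUNDS FOR DISCRETIZED PURSUIT LINEAR REWARD-INACTION LEARNING AUTOMATA IN REGULAR ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the absorbing Discretized Pursuit Linear Reward-Inaction automaton of Oommen and Lanctôt. It is known to be ε-optimal: its error probability tends to zero as the resolution parameter $n$ grows. For every stationary environment with a unique best action and reward probabilities in $(0,1)$, we give an explicit $I>0$ such that the error probability is $O(ne^{-nI})$. Under a regularity condition we prove that it lies **between two constant multiples of $n^{-1/2}e^{-nI}$**. The resolution needed for a prescribed accuracy is then determined up to an additive constant. We prove regularity, for any number of actions, whenever the two best actions have odds ratio at most $e$ and reward ratio at most $1.4$, and the average reward probability is at least half the largest. This covers six of the eight environments on which the scheme was originally tested, including both ten-action environments.

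## I. INTRODUCTION

A learning automaton repeatedly chooses one of several actions, is rewarded or penalized at random, and tries to settle on the action that is rewarded most often. The estimator algorithms of Thathachar and Sastry [10] keep running estimates of the reward probabilities for this purpose. Pursuit algorithms move probability towards the action whose estimate is currently largest. Oommen and Lanctôt [7] made these moves discrete, with a step inversely proportional to a resolution parameter $n$. Their main theorem states that the resulting scheme, $DPL_{RI}$, is ε-optimal.

Rajaraman and Sastry [8] gave a finite-time analysis of both the continuous and the discretized schemes. Martin and Tilak [5] observed that the arguments in [7, 8] control the estimates at a single time, although control at all later times is needed. They supplied a proof for the continuous scheme with a vanishing step. Zhang, Oommen, Granmo and Jiao [13] gave a new proof for the discretized scheme, and revisited its finite-time behaviour in [12]. These works provide sufficient conditions for a given accuracy. To our knowledge, they determine neither the order of the error probability nor the resolution that is necessary.

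More is known when the numbers of samples are fixed in advance. Glynn and Juneja [3] found the error exponent by minimizing over the level at which two estimates meet, and we borrow that idea. Shi, Peng and Tuffin [9] refined such estimates in the manner of Bahadur and Ranga Rao [1]. For adaptive sampling, Wang, Tzeng and Proutiere [11] obtained large deviation upper bounds. Zhou, Li and Wang [14] obtained the asymptotic error of a regularized greedy rule. These results do not give the error probability of $DPL_{RI}$, whose action probabilities and stopping time depend on the whole history of the leading estimate.

In this paper we define an exponent $I$ by optimizing an elementary function of three variables. When the best action is unique and all reward probabilities lie in $(0,1)$, the error probability is $O(ne^{-nI})$ (Theorem 1). If the environment is also *regular*, its exact order is $n^{-1/2}e^{-nI}$ (Theorem 2). The resolution needed for accuracy $1-\delta$ is then

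$$\frac{\ln(1/\delta)-\tfrac12\ln\ln(1/\delta)}{I}+O(1)$$

(Theorem 3). Theorem 4 gives simple sufficient conditions for regularity.

The main new step is a deterministic comparison of every route to a wrong action with the direct route to the second best action. It uses a rearrangement inequality of the kind studied by Lorentz [4]. The factor $n^{-1/2}$ comes from exponential tilting, as in [1], and from the device of extracting fair coins from a sum of independent variables [6].

### I.1 Fundamentals

There are $r\ge2$ actions $\alpha_1,\dots,\alpha_r$. At time $t$ the automaton chooses $\alpha_i$ with probability $p_i(t)$. Independently of the past, the response is then $\beta=1$ (reward) with probability $d_i$, and $\beta=0$ (penalty) otherwise. Throughout the paper,

$$1>d_1>d_2\ge d_3\ge\dots\ge d_r>0. \tag{1}$$

The estimate $d_i'$ is the fraction of the trials of $\alpha_i$ that have been rewarded. As in the experiments of [7], the estimates are initialized by trying each action a fixed positive number of times.

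We write $\ell(y)=\ln\frac{y}{1-y}$ and $\bar x=1-x$. The letters $c,C$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, may depend on the environment and on the number of initial trials, but not on $n$.

### I.2 Learning Criteria

An *error* occurs if the automaton is absorbed at an action other than $\alpha_1$, or is never absorbed. Its probability is denoted by $\mathrm{Err}(n)$.

For $\varepsilon,\delta\in(0,1)$, let $n_0(\varepsilon,\delta)$ be the least non-negative integer with the following property: for each $n>n_0$ there is a $t_0$ such that

$$\Pr\{|p_1(t)-1|<\varepsilon\}>1-\delta\qquad\text{for all }t\ge t_0 .$$

The scheme is ε-optimal if $n_0$ is always finite. The time $t_0$ must be allowed to depend on $n$, because the scheme satisfies $p_1(t)\le 1/r+t/n$.

## II. THE DISCRETIZED PURSUIT ALGORITHM

The scheme of [7] stores integers $k_1,\dots,k_r$ with sum $rn$, and uses $p_i=k_i/(rn)$. Initially every $k_i$ equals $n$.

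**ALGORITHM $DPL_{RI}$**

**Step 1:** Choose an action according to $(p_i)$ and observe the response.

**Step 2:** On a reward, select an index $m$ with the largest current estimate. Replace $k_i$ by $\max(k_i-1,0)$ for each $i\ne m$, and add the removed units to $k_m$. On a penalty, leave the $k_i$ unchanged.

**Step 3:** Update the estimate of the chosen action. If some $k_j$ equals $rn$, stop: the automaton is *absorbed* at $\alpha_j$. Otherwise return to Step 1.

**END ALGORITHM**

We say that $\alpha_m$ is *pursued* in Step 2. Ties may be broken by any rule that does not look into the future. The action probabilities remain fixed after absorption.

We group the trials into *rounds* $u=0,1,2,\dots$, each consisting of a run of penalties followed by one reward. The vector $k(u)$ is constant during round $u$. Let $T\le\infty$ be the number of rounds until absorption. No $k_i$ falls by more than one in a round, so $T\ge n$.

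## III. THE ERROR EXPONENT

For $x,x'\in[d_2,d_1]$ and $\theta,\eta\ge0$, define the weights

$$s_1=d_1e^{-\theta(1-x)},\quad f_1=(1-d_1)e^{\theta x},\quad s_2=d_2e^{\eta(1-x')},\quad f_2=(1-d_2)e^{-\eta x'}.$$

Put $s_i=d_i$ and $f_i=1-d_i$ for $i\ge3$, and $v_i=1-s_i-f_i$ for all $i$.

Let $\eta_{\max}(x')=\ell(x')-\ell(d_2)$, the value of $\eta$ that maximizes $v_2$. Let $\theta_{\max}(x)$ be the largest root of $v_1=0$. It is the inverse of the function $\theta\mapsto-\theta^{-1}\ln(1-d_1+d_1e^{-\theta})$, which has a negative derivative on $[0,\infty)$. Hence $\theta_{\max}$ is continuously differentiable on $[d_2,d_1]$, and $\theta_{\max}(d_1)=0$.

A *tilt* is a quadruple $(x,x',\theta,\eta)$ with $0\le\theta\le\theta_{\max}(x)$ and $0\le\eta\le\eta_{\max}(x')$. The tilts form a compact set. By concavity, $v_1,v_2\ge0$ for every tilt.

If $\alpha_2$ is pursued in every round, then $k(u)=n\kappa(u/n)$, where

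$$\kappa_2(\tau)=1+(r-1)\tau,\qquad \kappa_i(\tau)=1-\tau\quad(i\ne2).$$

Along this route define

$$S=\sum_i\kappa_is_i,\qquad V=\sum_i\kappa_iv_i,\qquad U=S+V,\qquad \rho=V/S .$$

The functions $S,V,U$ are affine in $\tau$, so $\rho$ is either constant or strictly monotone. Let

$$\Phi=\int_0^1\ln(1+\rho)\,d\tau=\frac{U(1)\ln U(1)-U(0)\ln U(0)}{U(1)-U(0)}-\frac{S(1)\ln S(1)-S(0)\ln S(0)}{S(1)-S(0)},$$

with the limiting value taken when a denominator vanishes. When $x'=x$ we write $\Phi(x,\theta,\eta)$. The exponent is

$$I=\min_{d_2\le x\le d_1}J(x),\qquad J(x)=\max_{\substack{0\le\theta\le\theta_{\max}(x)\\ 0\le\eta\le\eta_{\max}(x)}}\Phi(x,\theta,\eta). \tag{2}$$

The function $J$ is continuous. It is positive because, for each $x$, one of $v_1,v_2$ can be made positive. Thus $I>0$. For given $r$, the exponent depends on $d_3,\dots,d_r$ only through their sum $D$.

Put

$$A_i(\tau)=\int_0^\tau\frac{\kappa_i}{S},\qquad B_i(\tau)=\int_0^\tau\frac{\kappa_i}{U},\qquad R(\tau)=\frac{A_1(\tau)B_2(\tau)}{B_1(\tau)A_2(\tau)},\qquad R(0)=1 .$$

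Without an argument, $A_i$ and $B_i$ are evaluated at $\tau=1$. Let $z_i=s_iA_i+f_iB_i$. Differentiating $\Phi(x,\theta,\eta)$ gives

$$\partial_\theta\Phi=\bar xs_1A_1-xf_1B_1,\qquad \partial_\eta\Phi=xf_2B_2-\bar xs_2A_2,\qquad \partial_x\Phi=\eta z_2-\theta z_1. \tag{3}$$

We shall see after Lemma 1 that the maximizing pair in (2) is unique.

**Definition.** The environment is *regular* if every minimizer $x$ of $J$, with its maximizing pair $(\theta,\eta)$, satisfies the following.

- **(R1)** $d_2<x<d_1$, $0<\theta<\theta_{\max}(x)$, $0<\eta<\eta_{\max}(x)$, and $J''(x)>0$.
- **(R2)** $\theta<\ell(d_1)-\ell(d_i)$ for $i\ge3$, $R(\tau)<R(1)$ for $0\le\tau<1$, and $R'(1)>0$.

Condition (R1) says that the optimum is non-degenerate. Condition (R2) says that, along the corresponding mean trajectory, $\alpha_2$ has strictly the largest estimate until the end.

## IV. PROOF OF CONVERGENCE

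We first prove three lemmas. Their constants are uniform over all tilts.

Fix a tilt and an index $j\ge2$. Let $X_1(u)$ be the sum of $x-\beta$ over the trials of $\alpha_1$ in rounds $0,\dots,u-1$. Let $X_2(u)$ be the sum of $\beta-x'$ over the trials of $\alpha_j$ in those rounds. Put $H=\theta X_1+\eta X_2$.

We need weights in which $\alpha_j$, rather than $\alpha_2$, is tilted upwards:

$$(s_1^\circ,f_1^\circ)=(s_1,f_1),\qquad (s_j^\circ,f_j^\circ)=\big(d_je^{\eta(1-x')},\,(1-d_j)e^{-\eta x'}\big),$$

and $(s_i^\circ,f_i^\circ)=(d_i,1-d_i)$ otherwise. Let $v_i^\circ=1-s_i^\circ-f_i^\circ$. Since $d_j\le d_2$ and $\eta\ge0$,

$$v_j^\circ\ge v_2,\qquad s_i^\circ\le s_2\ \ (i\ge2),\qquad \sum_{i\ge2}s_i^\circ\le\sum_{i\ge2}s_i. \tag{4}$$

Finally, put

$$S_u=\sum_ik_i(u)s_i^\circ,\qquad a_u=\frac{k_1(u)v_1}{S_u},\qquad b_u=\frac{k_j(u)v_j^\circ}{S_u},\qquad \Lambda(u)=\sum_{w<u}\ln(1+a_w+b_w).$$

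### Lemma 1

The process $\exp(H(u)+\Lambda(u))$, stopped at $T$, is a martingale of mean one. It is the likelihood ratio of a law $Q$ under which each trial of round $u$ is

$$\text{a penalty of }\alpha_i\text{ with probability }p_if_i^\circ,\qquad\text{a reward of }\alpha_i\text{ with probability }(1+a_u+b_u)p_is_i^\circ. \tag{5}$$

**Proof :**

Given the past, summing over the number of penalties in the round gives

$$E\,e^{H(u+1)-H(u)}=\frac{\sum_ip_is_i^\circ}{1-\sum_ip_if_i^\circ}=\frac1{1+a_u+b_u}. \tag{6}$$

The numbers in (5) sum to one. Each round contains exactly one reward, so the likelihood ratio of a round is $e^{H(u+1)-H(u)}(1+a_u+b_u)$. ●●●

Take $j=2$ in (6). It shows that $-\ln(1+\rho(\tau))$ is the logarithmic moment generating function of the increment of $(X_1,X_2)$ in a round played with probabilities $\kappa(\tau)/r$. For $\tau<1$ this increment is not confined to a line. Hence $\Phi$ has a negative definite Hessian in $(\theta,\eta)$. The maximizing pair $(\theta(x),\eta(x))$ is therefore unique and continuous in $x$, and $J$ is smooth wherever that pair is interior.

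By (5), such a round contains on average $\kappa_is_i/S$ rewards and $\kappa_if_i/U$ penalties of $\alpha_i$ under $Q$.

The next lemma is the comparison of routes. It holds whichever actions are pursued.

### Lemma 2

If the automaton is absorbed at $\alpha_j$ with $T=n+g$, then

$$\Lambda(T)\ge n\Phi-C+c\,v_2\min(g,n).$$

If $\eta=0$, then $\Lambda(n)\ge n\Phi-C$ on every trajectory.

**Proof :**

For $0\le u<n$ put

$$S_u^*=nS(u/n)=(n-u)\sum_is_i+rus_2,\qquad a_u^*=\frac{(n-u)v_1}{S_u^*},\qquad b_u^*=\frac{(n+(r-1)u)v_2}{S_u^*}.$$

On this range $a_u^*$ is non-increasing and $b_u^*$ is non-decreasing. Set both equal to zero for all other integers $u$. Since $\rho$ is monotone and bounded,

$$\sum_{u=0}^{n-1}\ln(1+a_u^*+b_u^*)=n\Phi+O(1). \tag{7}$$

*Counting from the start.* For $u<n$ every $k_i(u)$ is at least $n-u$, and the excesses over $n-u$ sum to $ru$. By (4),

$$\frac{S_u}{k_1(u)}\le s_1+\frac{(n-u)\sum_{i\ge2}s_i+rus_2}{n-u}=\frac{S_u^*}{n-u}.$$

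Hence $a_u\ge a_u^*$. When $\eta=0$ we have $b^*_u=0$, and the second assertion follows.

*Counting from the end.* Absorption at $\alpha_j$ after $n+g$ rounds forces $k_i(u+g)\le n-u$ for $i\ne j$. Therefore $k_j(u+g)\ge n+(r-1)u$. By (4),

$$\frac{S_{u+g}}{k_j(u+g)}\le\frac{(n-u)\sum_is_i^\circ+rus_j^\circ}{n+(r-1)u}\le\frac{S_u^*}{n+(r-1)u}.$$

Hence $b_{u+g}\ge b_u^*$.

*The extra rounds.* For $u<\min(g,n/2)$ we have $b^*_{u-g}=0$, whereas $k_j(u)\ge n/2$ gives $b_u\ge v_2/(2r)$. Since $a_u^*\le1/d_2$, the three estimates yield

$$\Lambda(T)\ge\sum_{u=0}^{n+g-1}\ln(1+a_u^*+b_{u-g}^*)+c\,v_2\min(g,n).$$

*Rearrangement.* In this sum the two lists are oppositely ordered. If $a\ge a'\ge0$ and $b\ge b'\ge0$, concavity gives

$$\ln(1+a+b')+\ln(1+a'+b)\ge\ln(1+a+b)+\ln(1+a'+b').$$

By successive exchanges, the opposite ordering gives the largest sum among all pairings of the two lists. One such pairing matches $a_u^*$ with $b_u^*$ for $0\le u<n$, and matches the $g$ remaining zeros with each other. Its sum is (7). ●●●

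The last lemma bounds the concentration of $(X_1,X_2)$, although the rounds are dependent.

### Lemma 3

For $0\le g\le\sqrt n$ and every unit square $\Omega$ in the plane,

$$Q\{\text{absorption at }\alpha_j,\ T=n+g,\ (X_1(T),X_2(T))\in\Omega\}\le C(1+g)^2/n .$$

**Proof :**

We may assume that $n$ is large. Define a reference vector by $k_i^*(u)=\max(n-u,0)$ for $i\ne j$, with the remaining units assigned to $j$. On the event in question,

$$k_i^*(u)\le k_i(u)\le n+g-u\qquad(i\ne j),$$

and so $|k(u)-k^*(u)|\le Cg$.

Generate round $u$ from its own sequence of independent uniform variables. To do so, cut $[0,1]$ into $2r$ intervals of the lengths (5), in a fixed order with the reward intervals first. The end points are Lipschitz functions of $k/n$. The reward intervals always cover $[0,c_0)$, for some fixed $c_0\in(0,\frac12]$. Let $N_u$ be the index of the first uniform variable below $c_0$. It bounds the length of the round, whichever vector $k$ is used.

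*Mark* round $u$ if one of its first $N_u$ uniform variables lies within $C_0g/n$ of an end point for $k^*(u)$. Take $C_0$ so large that, on our event, every unmarked round has the same outcome under $k(u)$ and $k^*(u)$. Given $N_u$, these uniform variables have bounded densities, so a mark has conditional probability at most $CN_ug/n$.

Let $N$ be the sum of $N_u$ over the marked rounds $u<n+g$. The contributions of different rounds are independent, and their first two moments are $O(g/n)$. Therefore

$$E_Q(1+N)^2\le C(1+g)^2. \tag{8}$$

Let $X^*$ be the sum, over the unmarked rounds $u<n+g$, of the increments of $(X_1,X_2)$ computed with $k^*$. On our event, $X^*$ lies within distance $N$ of $\Omega$.

Condition on the marks and on the uniform variables of the marked rounds. The reference outcomes of the unmarked rounds remain independent. For $y,y'\in\{0,1\}$, consider the outcome consisting of $y$ penalties of $\alpha_1$, then $y'$ penalties of $\alpha_j$, then a reward of $\alpha_j$. Its increment is $(xy,\ 1-x'-x'y')$. In an unmarked round $u<n/2$, each of these four outcomes has conditional probability at least some $c_1>0$, because a mark has probability $O(n^{-1/2})$.

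We may therefore generate such a round as follows. With probability $4c_1$ it is declared a *coin round*, in which $y,y'$ are independent fair coins. Otherwise it is drawn from the remaining distribution.

Suppose there are $M$ coin rounds, and condition on everything except the coins. Then $X^*$ is a constant plus $(xB,-x'B')$, where $B,B'$ are independent $\mathrm{Bin}(M,\frac12)$ variables. Each has point probabilities at most $C(1+M)^{-1/2}$. So $X^*$ lies within distance $N$ of $\Omega$ with probability at most $C(1+N)^2/(1+M)$.

If $N\le n/4$, then $M$ is binomial with at least $n/4$ trials and success probability $4c_1$. The mean of $1/(1+M)$ is then at most $C/n$, and we obtain the bound $C(1+N)^2/n$. If $N>n/4$, this bound is trivial. Now apply (8). ●●●

We can now bound the error without assuming regularity.

### Theorem 1

In every environment satisfying (1), $\mathrm{Err}(n)\le Cne^{-nI}$ for all $n\ge1$.

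**Proof :**

We use Ville's inequality: a non-negative martingale of mean one ever reaches the level $y$ with probability at most $1/y$.

Let $x_l=d_2+l(d_1-d_2)/n$ for $0\le l\le n$, and let $x_{n+1}=d_1$. For $1\le l\le n$, use the tilt

$$x=x_l,\qquad x'=x_{l-1},\qquad\theta=\theta(x_l),\qquad\eta=\min\{\eta(x_l),\eta_{\max}(x_{l-1})\}.$$

For $l=0$ use the maximizing tilt at $d_2$, which has $\eta=0$. For $l=n+1$ use the one at $d_1$, which has $\theta=0$. Since $\eta_{\max}$ and $\Phi$ are Lipschitz, in every case $\Phi\ge J(x_l)-C/n$.

Let $E_{j,l}$ be the event that the automaton is absorbed at $\alpha_j$ and that the estimate $d_1'$ used in the last update lies in $(x_{l-1},x_l]$. For $l=0$ the requirement is $d_1'\le d_2$, and for $l=n+1$ it is $d_1'>d_1$.

The last update pursues $\alpha_j$, so $d_j'\ge d_1'$ at that moment. The trials behind these estimates differ from those counted in $X_1(T),X_2(T)$ only by the initial trials and the last trial. Thus on $E_{j,l}$,

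$$X_1(T)\ge-C\ \text{ if }l\le n,\qquad X_2(T)\ge-C\ \text{ if }l\ge1. \tag{9}$$

In all cases $H(T)\ge-C$. Lemmas 1 and 2 and Ville's inequality give, for $g\ge0$,

$$\Pr\{E_{j,l},\ T\ge n+g\}\le C\exp\big(-nJ(x_l)-cv_2\min(g,n)\big). \tag{10}$$

It remains to consider $T=\infty$. Pursuing $\alpha_1$ in $rn$ consecutive rounds causes absorption, so some $\alpha_j$ with $j\ne1$ is pursued infinitely often. After each such update $p_j\ge1/(rn)$. By the conditional Borel–Cantelli lemma, $\alpha_j$ is almost surely tried infinitely often, and so $d_j'\to d_j$. Consequently $\liminf d_1'\le d_2$.

By the strong law, $\alpha_1$ is then tried only finitely often, and $d_1'$ is eventually a constant not exceeding $d_2$. For the tilt with $l=0$, we thus have $H(u)\ge-C$ for all large $u$. The second part of Lemma 2 gives

$$\Pr\{T=\infty\}\le Ce^{-nJ(d_2)}. \tag{11}$$

Sum (10) with $g=0$ over $j$ and $l$, and add (11). ●●●

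In a regular environment the error probability can be determined up to a constant factor.

### Theorem 2

In every regular environment satisfying (1), and for all $n\ge1$,

$$c\,n^{-1/2}e^{-nI}\le\Pr\{\text{absorption at }\alpha_2,\ T=n\}\le\mathrm{Err}(n)\le C\,n^{-1/2}e^{-nI}.$$

Moreover, $\Pr\{T\ge n+g\mid\text{error}\}\le Ce^{-cg}$ for $0\le g\le\sqrt n$.

**Proof :**

The probability of absorption at $\alpha_2$ with $T=n$ is positive for each $n$. We may therefore assume that $n$ is large.

**Upper bound.** By (R1), the minimizers of $J$ are isolated, and so form a finite set $\mathcal Z$. Also

$$J(x)\ge I+c\,\mathrm{dist}(x,\mathcal Z)^2.$$

It follows that

$$\sum_le^{-nJ(x_l)}\le C\sqrt n\,e^{-nI}. \tag{12}$$

Choose a fixed neighbourhood of $\mathcal Z$ in which the tilts of Theorem 1 satisfy $\theta,\eta,v_2\ge c$. By (10) and (11), the points $x_l$ outside this neighbourhood and the event $T=\infty$ contribute at most $Cne^{-n(I+c)}$. For the points inside it, the event $T>n+\sqrt n$ contributes at most $Cne^{-nI-c\sqrt n}$.

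Now take $x_l$ in the neighbourhood and $g\le\sqrt n$. By Lemmas 1 and 2,

$$\Pr\{E_{j,l},\,T=n+g\}\le Ce^{-nJ(x_l)-cg}\,E_Q\big[e^{-\theta X_1(T)-\eta X_2(T)};\,E_{j,l},\,T=n+g\big].$$

Cover the quadrant (9) by unit squares and apply Lemma 3 to each. Since $\theta,\eta\ge c$, the resulting double geometric series has a bounded sum. Hence

$$\Pr\{E_{j,l},\,T=n+g\}\le C\,\frac{(1+g)^2e^{-cg}}{n}\,e^{-nJ(x_l)} .$$

Summing over $j,l,g$ and using (12) proves the upper bound. Summing only over the tail in $g$ proves the last assertion of the theorem, once the lower bound is known.

**Lower bound.** Fix a minimizer $x$ and its maximizing pair, and take $j=2$ and $x'=x$. By (R1) and (3),

$$s_iA_i=xz_i,\quad f_iB_i=\bar xz_i\quad(i=1,2),\qquad\theta z_1=\eta z_2. \tag{13}$$

Consider the experiment in which round $u$ is played with $k=n\kappa(u/n)$, regardless of the estimates. It agrees with the automaton on the event that $\alpha_2$ has strictly the largest estimate at every update. We tilt only rounds $1,\dots,n-1$. Under $Q$ these rounds are independent, and their lengths have uniformly geometric tails.

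Let $Y(u)=(W_i,F_i)_{i\le r}$ count the rewards and penalties in rounds $1,\dots,u$, omitting the reward that ends round $u$. Put

$$y(\tau)=\big(s_iA_i(\tau),f_iB_i(\tau)\big)_{i\le r},\qquad\xi(u)=Y(u)-ny(u/n),\qquad\xi^*=\xi(n-1).$$

Comparing sums with integrals gives $E_Q\,\xi(u)=O(1)$. Define the linear form

$$h(Y)=\theta(xF_1-\bar xW_1)+\eta(\bar xW_2-xF_2).$$

By (13), $h(y(1))=0$. The tilted rounds therefore contribute $h(\xi^*)+O(1)$ to $H$.

*Step 1: an event of $Q$-probability at least $cn^{-1/2}$.* Let $\mathcal G$ be the event that

$$\begin{aligned}
&|\xi(u)|\le C_1u^{2/3}&&(1\le u<n),\\
&|\xi^*-\xi(u)|\le C_1(n-u)^{2/3}&&(2n/3\le u<n),\\
&|\xi^*|\le C_2\sqrt n,\qquad C_3\le h(\xi^*)\le C_3+\eta .
\end{aligned}$$

We claim that $C_1,C_2$ can be chosen so that, for every fixed $C_3$, we have $Q(\mathcal G)\ge cn^{-1/2}$ for large $n$.

By Bernstein's inequality, a centred sum of the counts of $m$ rounds exceeds $w$ in norm with probability at most $C\exp(-c\min(w^2/m,w))$. For large $C_1$, the second line and the part $u\le n/3$ of the first line therefore hold together with probability at least $0.9$. The rest of the first line fails with probability at most $Cne^{-cn^{1/3}}$.

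Among the rounds $n/3<u<2n/3$, extract coin rounds as in Lemma 3, now with a single coin. A coin round consists of zero or one penalties of $\alpha_2$, followed by a reward of $\alpha_2$. Let $M$ be the number of coin rounds and $B$ the number of their penalties. Let $\xi^\circ$ be the conditional mean of $\xi^*$ given everything except the coins. Then $E_Q|\xi^\circ|^2\le Cn$.

With probability at least $\frac12$, the event of probability $0.9$ above occurs, $M\ge cn$, and $|\xi^\circ|\le C\sqrt n$. None of these three conditions involves the coins. The vector $\xi^*$ differs from $\xi^\circ$ only by $B-M/2$ in the coordinate $F_2$, so

$$h(\xi^*)=h(\xi^\circ)-\eta x(B-M/2).$$

Some integer value of $B$ puts this quantity in $[C_3,C_3+\eta]$. For large $n$ that value is within $C\sqrt n$ of $M/2$, with $C$ independent of $C_3$. This fixes $C_2$. By Stirling's formula, $B$ takes that value with probability at least $cn^{-1/2}$. Subtracting $Cne^{-cn^{1/3}}$ proves the claim.

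*Step 2: $\alpha_2$ leads on $\mathcal G$.* For $i\ne2$ let $\Gamma_i(Y)=W_2F_i-W_iF_2$. When this is positive, $\alpha_2$ has a larger reward fraction than $\alpha_i$.

Along $y(\tau)$, (13) shows that the odds $W_1/F_1$ equal $R(\tau)/R(1)$ times the odds $W_2/F_2$. For $i\ge3$ we have $\kappa_i=\kappa_1$, so the odds $W_i/F_i$ equal $e^{\ell(d_i)-\ell(d_1)+\theta}$ times $W_1/F_1$. Every coordinate of $y(\tau)$ lies between $c\tau$ and $C\tau$. Thus (R2) gives

$$\Gamma_1(y(\tau))\ge c\tau^2(1-\tau),\qquad\Gamma_i(y(\tau))\ge c\tau^2\quad(i\ge3).$$

Suppose that $i\ge3$, or that $i=1$ and $u\le2n/3$. Then on $\mathcal G$ we have $\Gamma_i(Y(u))\ge cu^2-Cu^{5/3}$. This is positive for all $u\ge u_0$, where $u_0$ is a constant.

For the remaining case put $m=n-u\le n/3$. By (13), the derivative of $\Gamma_1$ at $y(1)$ is the linear form $(z_1/\eta)h$. Since $\Gamma_1$ is quadratic, on $\mathcal G$ we have

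$$\begin{aligned}
\frac{\Gamma_1(Y(u))}{n}&=n\Gamma_1(y(u/n))+\nabla\Gamma_1(y(u/n))\cdot\xi(u)+\frac{\Gamma_1(\xi(u))}{n}\\
&\ge cm+\frac{z_1}{\eta}C_3-C\Big(1+m^{2/3}+\frac m{\sqrt n}\Big).
\end{aligned}$$

Here $C$ depends on $C_1,C_2$ but not on $C_3$. Fix $C_3$ so large that the right side is positive for all $m\ge1$ when $n$ is large.

*Step 3: the first rounds.* On $\mathcal G$, the coordinates of $Y(u)$ for $u<u_0$ are at most an integer constant $C_4$. Prescribe the untilted trials as follows. In the initialization, $\alpha_2$ is always rewarded and the other actions are always penalized. Round $0$ consists of $C_4^2$ penalties of each action other than $\alpha_2$, followed by a reward of $\alpha_2$. This has a positive probability that does not depend on $n$.

These trials increase only $W_2$ and the $F_i$ with $i\ne2$, so they cannot decrease any $\Gamma_i$. For $u<u_0$ they ensure that $W_2F_i>C_4^2\ge W_iF_2$. Hence, if they occur together with $\mathcal G$, then $\alpha_2$ is pursued in all $n$ rounds. By Lemma 1 and (7), this has probability at least

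$$c\,e^{-nI}E_Q\big[e^{-h(\xi^*)};\mathcal G\big]\ge c\,n^{-1/2}e^{-nI}.$$

●●●

We now obtain the sharpened form of the ε-optimality theorem of [7].

### Theorem 3

In every environment satisfying (1), $DPL_{RI}$ is ε-optimal, and as $\delta\to0$,

$$n_0(\varepsilon,\delta)\le\frac{\ln(1/\delta)+\ln\ln(1/\delta)}{I}+O(1).$$

If the environment is also regular, then

$$n_0(\varepsilon,\delta)=\frac{\ln(1/\delta)-\frac12\ln\ln(1/\delta)}{I}+O(1).$$

Both statements are uniform in $\varepsilon\in(0,1)$.

**Proof :**

As $t\to\infty$, the lower and upper limits of $\Pr\{|p_1(t)-1|\ge\varepsilon\}$ lie between $\Pr\{\text{absorption at }\alpha_2\}$ and $\mathrm{Err}(n)$. For fixed $q$ and $C$, the function $Cn^qe^{-nI}$ is eventually decreasing. It equals $\delta$ at

$$n=\frac{\ln(1/\delta)+q\ln\ln(1/\delta)}{I}+O(1).$$

Apply Theorem 1 with $q=1$, and both bounds of Theorem 2 with $q=-\frac12$. ●●●

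## V. REGULAR ENVIRONMENTS

We now give conditions for regularity that can be read directly from the reward probabilities. Put $L=\ell(d_1)-\ell(d_2)$.

### Theorem 4

An environment satisfying (1) is regular if

$$L\le1,\qquad d_1\le1.4\,d_2,\qquad\frac1r\sum_id_i\ge\frac{d_1}2. \tag{14}$$

**Proof :**

Throughout, $d_2<x=x'<d_1$ and $(\theta,\eta)$ is the maximizing pair at $x$.

*Step 1: preliminary bounds.* Let $\mathrm{KL}(x,d)=\int_d^x(\ell(y)-\ell(d))\,dy$ be the Bernoulli divergence. The minimum of $s_1+f_1$ over $\theta$ is $e^{-\mathrm{KL}(x,d_1)}$. It is attained at $\theta_0=\ell(d_1)-\ell(x)$, where $s_1=xe^{-\mathrm{KL}(x,d_1)}$. The same statements hold for index $2$ at $\eta_{\max}$. Thus $v_i\le\mathrm{KL}(x,d_i)$ for $i=1,2$, and $d_2\le s_2\le x$. By convexity in $x$,

$$v_1+v_2\le\max\{\mathrm{KL}(d_1,d_2),\mathrm{KL}(d_2,d_1)\}.$$

Let $y$ be uniform on $[d_2,d_1]$ and put $w=(\ell(y)-\ell(d_2))/L$. The two divergences equal $(d_1-d_2)L\,Ew$ and $(d_1-d_2)L\,E(1-w)$. The density of $w$ on $[0,1]$ has logarithmic derivative $L(1-2y)\in[-1,1]$. Comparison with the density proportional to $e^w$ shows that both means are at most $1/(e-1)<0.6$. Since $\rho\le(v_1+v_2)/s_2$, we get

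$$v_1+v_2\le0.24Ld_2,\qquad0\le\rho\le0.24,\qquad1<A_i/B_i\le1.24. \tag{15}$$

The strict inequality holds because $J(x)>0$.

By (3), $\partial_\theta\Phi$ would be positive if $\theta=0$, and $\partial_\eta\Phi$ would be negative if $\eta=\eta_{\max}$. So $\theta>0$ and $\eta<\eta_{\max}$. It follows that $\partial_\theta\Phi\ge0$, which gives $\theta\le\theta_0+0.24$. Using $\mathrm{KL}(x,d_1)\le0.24x$, we obtain $s_1\ge xe^{-0.24}$. Consequently

$$\eta\le1,\quad\theta+\eta\le1.24,\quad s_1\ge0.78d_2,\quad\bar x\theta=\ln\frac{d_1}{s_1}<0.58,\quad\bar x\eta=\ln\frac{s_2}{d_2}<0.34. \tag{16}$$

Next, $S(1)/S(0)=rs_2/(s_1+s_2+D)$. We have $s_1\le1.4s_2$, $D\le(r-2)s_2$ and $s_2\le d_1$. With (14) and (16), these give

$$\frac56\le\frac r{r+0.4}\le\frac{S(1)}{S(0)}\le\frac{2(d_2+d_1+D)}{0.78d_2+d_1+D}\le\frac4{1.78}<\frac94. \tag{17}$$

By (15), $U(1)/U(0)<3$.

On $[0,1]$, the densities proportional to $1/(1+(K-1)\tau)$ and to $(1-\tau)/(1+(K-1)\tau)^2$ have means

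$$\mu(K)=\frac1{\ln K}-\frac1{K-1},\qquad\nu(K)=\frac{(K+1)\ln K-2(K-1)}{(K-1)(K-1-\ln K)}.$$

Both means decrease in $K>0$, since the likelihood ratios are monotone in $\tau$. As $\mu(3)>0.4$ and the $\kappa_i$ are affine,

$$\frac{A_1}{A_2},\ \frac{B_1}{B_2}\le\frac{\kappa_1(0.4)}{\kappa_2(0.4)}=\frac3{2r+3}. \tag{18}$$

*Step 2: the derivative of $J$.* We use Danskin's theorem [2]. It states that if a continuously differentiable function is maximized over a fixed compact set and the maximizer is unique, then the derivative of the maximum in a parameter is the partial derivative at the maximizer. We apply it after rescaling the rectangle in (2) to the unit square. Note that $\eta\,\partial_\eta\Phi=0$.

If $\theta<\theta_{\max}$, then $\partial_\theta\Phi=0$, and we put $\lambda=0$. Otherwise $v_1=0$, $\partial_\theta v_1=\bar xs_1-xf_1<0$ and $\partial_xv_1=-\theta$. In that case $\theta_{\max}'=-\theta/(xf_1-\bar xs_1)$, and we define $\lambda\ge0$ by $\partial_\theta\Phi=\lambda(xf_1-\bar xs_1)$. In both cases $\lambda v_1=0$. With $\zeta=z_1+\lambda$, (3) gives

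$$J'(x)=\eta z_2-\theta\zeta,\qquad s_1(A_1+\lambda)=x\zeta,\qquad f_1(B_1+\lambda)=\bar x\zeta. \tag{19}$$

*Step 3: if $\rho$ is non-decreasing, then $J'(x)>0$.* Put $\hat\rho=\rho(1)=v_2/s_2$. The hypothesis is equivalent to $v_1\le\hat\rho(s_1+D)$. It implies

$$A_i-B_i=\int_0^1\frac{\kappa_i\rho}{U}\le\hat\rho B_i .$$

Since $J(x)>0$, it also implies $\eta>0$. Hence $s_2A_2=xz_2$ and $f_2B_2=\bar xz_2$.

Let $G(w)=xe^{w\bar x}+\bar xe^{-wx}-1$. Substituting the last two identities and (19) gives

$$\zeta G(\theta)=v_1B_1+(d_1-s_1)(A_1-B_1)\le B_1\big(v_1+\hat\rho(d_1-s_1)\big),$$

$$z_2G(-\eta)=v_2B_2-(s_2-d_2)(A_2-B_2)\ge\hat\rho d_2B_2 .$$

We have $G(0)=G'(0)=0$ and $e^{-|w|}\le G''(w)/(x\bar x)\le e^{|w|}$. By (16),

$$G(\theta)\ge x\bar x(e^{-\theta}-1+\theta)\ge\tfrac13x\bar x\theta^2,\qquad G(-\eta)\le x\bar x(e^\eta-1-\eta)\le0.72\,x\bar x\eta^2.$$

Suppose first that $v_1=0$. Using $d_1-s_1\le d_1\bar x\theta$, we get

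$$\frac{\theta\zeta}{\eta z_2}\le2.16\,\frac{d_1}{d_2}\,\frac{B_1}{B_2}\,\bar x\eta\le2.16\cdot1.4\cdot\frac37\cdot0.34<1.$$

Suppose next that $v_1>0$. Then $\zeta=z_1$, and $v_1+\hat\rho(d_1-s_1)\le\hat\rho(d_1+D)$. Also $z_1/z_2=s_1A_1/(s_2A_2)\le1.4A_1/A_2$. By (18),

$$\Big(\frac{\theta z_1}{\eta z_2}\Big)^2\le2.16\,\frac{d_1+D}{d_2}\,\frac{B_1}{B_2}\,\frac{z_1}{z_2}\le\frac{27.216\,(r-0.6)}{(2r+3)^2}\le0.81,$$

because $(2r+3)^2\ge33.6(r-0.6)$. In both cases $J'(x)>0$.

*Step 4: the minimizers are interior.* Since $I\le J(x)\le(v_1+v_2)/d_2$, the sum $v_1+v_2$ is bounded away from zero.

As $x\uparrow d_1$ we have $v_1\to0$. So $\rho$ is eventually non-decreasing, and $J'>0$ by Step 3. As $x\downarrow d_2$ we have $\eta,v_2\to0$. So $\theta$ stays away from zero, and $J'<0$ by (19). Thus neither end point minimizes $J$.

From now on $x$ is a minimizer. Then $J'(x)=0$, so $\rho$ is strictly decreasing by Step 3. This forces $v_1>0$, whence $\theta<\theta_{\max}$ and $\eta z_2=\theta z_1>0$. The pair $(\theta,\eta)$ is therefore interior, and (13) holds.

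*Step 5: $\theta<L$.* By (13) and (15),

$$\theta+\eta-L=\ln R(1)\le\rho(0)-\rho(1)\le\frac{v_1}{S(0)}\le\frac{0.24Ld_2}{S(0)} .$$

Jensen's inequality and (17) give $A_1\ge1/(2S(\frac13))\ge0.35/S(0)$. Since $s_2A_2\le1$,

$$\eta=\theta\,\frac{s_1A_1}{s_2A_2}\ge\frac{0.27\,\theta d_2}{S(0)} .$$

If $\theta\ge L$, these inequalities give $\eta>\theta+\eta-L\ge\eta$, which is impossible. Hence $\theta<L\le\ell(d_1)-\ell(d_i)$ for $i\ge3$.

*Step 6: $R'>0$ on $(0,1]$.* Fix $b\in(0,1]$. Since $\rho$ is strictly decreasing, there is a constant $\gamma>0$ such that

$$\rho(\tau)-\rho(b)=\frac{\gamma(b-\tau)}{S(\tau)S(b)} .$$

Also $A_i(b)-(1+\rho(b))B_i(b)=\int_0^b\kappa_i\,(\rho-\rho(b))/U$. Differentiating $\ln R$ therefore gives

$$(\ln R)'(b)=\frac{\gamma(\Psi_2-\Psi_1)}{S(b)U(b)},\qquad\Psi_i=\frac{\kappa_i(b)}{A_i(b)B_i(b)}\int_0^b\frac{\kappa_i(\tau)(b-\tau)}{S(\tau)U(\tau)}\,d\tau .$$

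For $b=1$ we have $\Psi_1=0<\Psi_2$, so assume $b<1$.

Let $\mu_1,\mu_2,\mu_3$ be the means of $\tau/b$ under the densities on $[0,b]$ proportional to $1/S$, $1/U$ and $(b-\tau)/(SU)$. Write $\kappa_i(bw)=\kappa_i(b)(1+q_i(1-w))$, where $q_1>0>q_2>-1$. For some $Z>0$ that does not depend on $i$,

$$\Psi_i=Z\,\frac{1+q_i(1-\mu_3)}{(1+q_i(1-\mu_1))(1+q_i(1-\mu_2))}.$$

The denominator minus the numerator equals

$$q_i\big[\mu_3-\mu_1\mu_2+(1+q_i)(1-\mu_1)(1-\mu_2)\big].$$

So $\Psi_1<Z<\Psi_2$ will follow from $\mu_3>\mu_1\mu_2$.

Put $K=S(b)/S(0)$ and $K'=U(b)/U(0)$. Then $\frac56\le K\le\frac94$ and $K/1.24\le K'\le K$. Hence $\mu_1\mu_2=\mu(K)\mu(K')\le\mu(K')^2$. Since $S/U$ is increasing, $\mu_3\ge\nu(K)$. There are two cases.

- If $K\le\frac32$, then $K'\ge\frac23$, and $\mu(\frac23)^2<0.286<0.289<\nu(\frac32)$.
- If $K\ge\frac32$, then $K'\ge\frac65$, and $\mu(\frac65)^2<0.236<0.246<\nu(\frac94)$.

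Together with Step 5, this proves (R2).

*Step 7: $J''(x)>0$.* Put $a=1/(2x\bar x)$ and $z=z_1+z_2$. For small $|w|$,

$$J(x+w)\ge\Phi(x+w,\ \theta-aw,\ \eta+aw),$$

with equality at $w=0$. Define $\psi=\theta+a(\beta-x)$ for a trial of $\alpha_1$, $\psi=-\eta+a(\beta-x)$ for a trial of $\alpha_2$, and $\psi=0$ otherwise. The change of parameters adds $w\psi-aw^2$ to the contribution to $H$ of each trial of $\alpha_1$ or $\alpha_2$. Differentiating the logarithm of (6) twice gives

$$J''(x)\ge2az-\int_0^1\mathrm{Var}_Q\Big(\sum\psi\Big)\,d\tau,$$

where the sum is over a round played with probabilities $\kappa(\tau)/r$.

The penalties of a round contribute a compound geometric sum, which is independent of the final reward. Its variance is $E\sum_{\rm pen}\psi^2+(E\sum_{\rm pen}\psi)^2$. With $\varphi_i=\kappa_if_i/U$, the Cauchy–Schwarz inequality gives

$$\mathrm{Var}_Q\Big(\sum\psi\Big)\le E_Q\sum\psi^2+(\varphi_1+\varphi_2)\big[\varphi_1(\theta-ax)^2+\varphi_2(\eta+ax)^2\big].$$

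By (13), the first term integrates to $z(a^2x\bar x+\theta\eta)$, and the bracket integrates to $\bar xz(a^2x^2+\theta\eta)$. By (13) and (15), $f_i/s_i\le1.24\,\bar x/x$ for $i=1,2$. Hence $\varphi_1+\varphi_2\le1.24\,\bar x/x$.

Finally, (16) gives $x\bar x\theta\eta<0.1$ and $\bar x^2\theta\eta<0.2$. Thus

$$\frac{x\bar x}{z}J''(x)\ge\frac34-x\bar x\theta\eta-1.24\,\bar x\Big(\frac14+\bar x^2\theta\eta\Big)\ge0.75-0.1-0.558>0 .$$

With Step 4, this proves (R1). ●●●

Table 1 checks (14) for environments used in the experiments of [7]. Their ten-action environments are

- A: (0.7, 0.5, 0.3, 0.2, 0.4, 0.5, 0.4, 0.3, 0.5, 0.2),
- B: (0.10, 0.45, 0.84, 0.76, 0.20, 0.40, 0.60, 0.70, 0.50, 0.50).

**Table 1: Environments of [7] that are regular by Theorem 4.**

| Environment | $L$ | $d_1/d_2$ | Average reward probability divided by $d_1$ |
|---|---|---|---|
| (0.8, 0.6) | 0.98 | 1.33 | 0.88 |
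| (0.8, 0.7) | 0.54 | 1.14 | 0.94 |
| (0.8, 0.75) | 0.29 | 1.07 | 0.97 |
| (0.8, 0.775) | 0.15 | 1.03 | 0.98 |
| A | 0.85 | 1.4 (exactly) | 0.57 |
| B | 0.51 | 1.11 | 0.60 |

The two easiest environments of [7], (0.8, 0.2) and (0.8, 0.4), do not satisfy (14). For them we claim only the upper bounds of Theorems 1 and 3.

## VI. CONCLUSIONS

The ε-optimality of $DPL_{RI}$ says that a large enough resolution achieves any prescribed accuracy. In regular environments we have determined that resolution up to an additive constant, and the error probability up to a constant factor. The proof also describes how errors occur there. Given an error, absorption takes $n+O(1)$ rewards in probability. With conditional probability bounded away from zero, the second best action is pursued from the first update to the last.

Without regularity we have proved only the bound $\mathrm{Err}(n)=O(ne^{-nI})$, and we do not claim that $I$ is then the exact exponent. We have also not determined whether $\sqrt n\,e^{nI}\,\mathrm{Err}(n)$ converges in regular environments.
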